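# Escape barriers beyond the saddle in random Tanner-Hamming codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommers and Huse tentatively identify the lowest energy at which a Tanner-Hamming code can leave a ground-state valley with the energy at which the entropy of the cavity saddle vanishes. We show that on uniformly random regular graphs this estimate can fall short by an unbounded factor. Take $N$ vertices, a sufficiently large fixed degree $d=2^r-1$, and a randomly ordered Hamming code at each vertex. With high probability as $N\to\infty$, the energy barrier between ground states is $\Theta(N/d)$. The barrier visible in the magnetization, which is the most that code expansion can certify, is only $\Theta(N/(d\log d))$. At any fixed fraction less than one of the memory temperature, and for large enough $d$, the logarithm of the memory time is $\Theta(\beta N/d)$. This exceeds the free energy barrier along the magnetization by a factor of order at least $\log d$. For the $[7,4,3]$ code, a separate argument shows that the escape energy density exceeds $0.0147$, which excludes the proposed value $0.0129$.

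---

The barrier around a valley is usually estimated one distance at a time. A path that leaves the valley must cross every surrounding Hamming shell, so one looks for the shell on which the energy, or the free energy, is forced to be highest. This is how code expansion gives extensive barriers and long memory times in low-density parity-check (LDPC) codes [1–3]. It also underlies cavity calculations at fixed magnetization [4,5] and lower bounds on metastable lifetimes for Ising models on random graphs [6,7].

Sommers and Huse [5] apply this approach to the Tanner-Hamming $[7,4,3]$ code of Ref. [3]. The entropy of their saddle vanishes at $\varepsilon_{\rm escape}\approx0.0129$, and they tentatively take this to be the energy density at which escape first becomes possible. They caution that a single coordinate may hide bottlenecks. Indeed, the true barrier is a property of paths, and Montanari and Semerjian [8] related it to a cutwidth problem for rearrangements in the diluted $p$-spin model.

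Here we determine both the path barrier and the shell barrier, up to absolute constants, for long local Hamming codes. They have different orders of magnitude. Linear distance has long been known for random codes with Hamming constraints [9], but we know of no earlier lower bound for a random LDPC ensemble that exceeds the shell barrier by an unbounded factor.

*Model.—* Let $d=2^r-1\ge7$ and let $N$ be even; these are $n_{\rm L}$ and $N_v$ in Ref. [5]. Give each of $N$ vertices $d$ half-edges, labeled by the nonzero vectors of $\mathbb F_2^r$. Match the $M=Nd$ half-edges uniformly at random, and place a spin on each resulting edge.

We identify a configuration with its set $F$ of flipped edges, and write $F_v$ for the set of labels that $F$ uses at vertex $v$. The *syndrome* at $v$ is the sum of these labels. The vertex is satisfied if its syndrome is zero, that is, if $F_v$ is a Hamming codeword. A nonempty local codeword has at least three elements. The energy $E(F)$ counts violated vertices. Adding a ground state modulo 2 preserves $E$, so we measure distances from $F=\emptyset$. We write
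$$U=N/d,\qquad x=e^{-\beta},$$
and all logarithms are natural.

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $d$ and $\beta$. The graph has girth above any fixed value with probability bounded away from zero [10]. Our results therefore also hold for a uniformly random regular graph with a fixed lower bound on its girth and an independent uniform ordering at each vertex. We do not analyze the greedy graph generator used in the simulations of Ref. [5].

*Prediction from tree recursion.—* For comparison only, we extend the calculation of Ref. [5] to general $d$. The weight enumerator of the local code is
$$A(y)=\frac{(1+y)^d+d(1-y)(1-y^2)^{(d-1)/2}}{d+1}.$$
For root magnetization $m$, put $y=(1-m)/(1+m)$ and
$$z(x,y)=(1-x)A(y)+x(1+y)^d,\qquad \phi(x,y)=\log z(x,y)-\frac d2\log(1+y^2).\tag{1}$$
The codeword-polarized fixed points are stationary points of $\phi$ in $y$. At such a point, $\beta f=-\phi$, $\varepsilon=x\partial_x\phi$ and $s=\phi+\beta\varepsilon$. Setting $x=\xi/d$ and $y=\mu/d$, with $\xi,\mu$ bounded, gives
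$$d\,\phi=(1+\xi)(e^\mu-1)-\mu-\mu^2+O(1/d).$$

At large $d$, the valley and the saddle are thus the two roots of $(1+\xi)e^\mu=1+2\mu$. They merge at $\xi=2e^{-1/2}-1$, so the memory transition lies at $\beta_{\rm mem}=\log d+O(1)$. The difference in $d\,\phi$ between them is largest at $\xi=0$, where it equals $\kappa=0.322\ldots$. Hence the cavity free energy barrier and the zero of the saddle entropy satisfy
$$N\beta\Delta f\le(\kappa+o_d(1))\frac Nd,\qquad \varepsilon_{\rm escape}=\frac{\kappa+o_d(1)}{d\log d}.\tag{2}$$

*Barriers on closed graphs.—* Let $E_{\rm path}$ be the least energy that suffices to join two distinct ground states by single spin flips. Let $w_{\min}$ be the minimum distance of the code. On the shell of configurations with $w$ flipped spins, define
$$E_*(w)=\min_{|F|=w}E(F),\qquad Z(w)=\sum_{|F|=w}x^{E(F)}.$$
The energy barrier and the dimensionless free energy barrier along the magnetization are
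$$E_{\rm shell}=\max_{w\le w_{\min}}E_*(w),\qquad B_{\rm shell}=\max_{w'\le w\le w_{\min}}\log\frac{Z(w')}{Z(w)}.$$
These refer to the actual graph and involve no cavity approximation. Clearly $E_{\rm path}\ge E_{\rm shell}$. An expansion inequality, $E(F)\ge\gamma|F|$ for all $|F|\le w$, certifies a barrier $\gamma w\le E_{\rm shell}$.

In the next two theorems, $c$, $C$ and $d_0$ are positive absolute constants.

**Theorem 1.** *For fixed $d=2^r-1\ge d_0$, w.h.p.*
$$\frac{cN}{d\log d}\le E_{\rm shell}\le\frac{CN}{d\log d},\qquad\quad \frac{cN}{d}\le E_{\rm path}\le\frac{CN}{d}.$$
*Moreover, $E_*(w)\le CN/(d\log d)$ for every $w\le U\log^2d$, whereas a path from $\emptyset$ with energy at most $cN/d$ never passes distance $U\log d$.*

For the dynamics, let every spin attempt Metropolis flips at rate one. The *memory time* $\tau$ is the first time at which the laws of the dynamics started from some two distinct ground states are within total variation distance $1/2$. This definition does not depend on a decoder.

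**Theorem 2.** *For fixed $d=2^r-1\ge d_0$ and $\beta\ge\log d+C$, w.h.p.*
$$B_{\rm shell}\le\frac{C\beta N}{d\log d},\qquad\quad c\,(\beta-\log d)\frac Nd\le\log\tau\le C\beta\frac Nd .$$

We have not optimized the constants, and $d_0$ is very large. The code studied in Ref. [5] is treated separately in the End Matter.

**Theorem 3.** *For $d=7$, w.h.p. $w_{\min}>7N/34$ and $E_*(\lfloor7N/34\rfloor)>0.0147N$. In particular, $E_{\rm path}>0.0147N$.*

We now prove the lower bounds in Theorems 1 and 2. Three supporting lemmas and the upper bounds are proved in the Supplemental Information.

The idea is that a violated vertex supplies entropy $\log d$. This is why an energy of order $U/\log d$ suffices to populate each shell. However, a vertex at which two configurations carry different nonempty local codewords *costs* entropy $\log d$. Two configurations on a low-energy path can therefore meet in this way at few vertices. This forces every configuration on the path to be thin, in a sense defined next, and no nonempty ground state is thin.

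*Thin configurations.—* For edge sets $Y\subseteq H$, let $\partial_HY$ be the set of vertices touched by both $Y$ and $H\setminus Y$. The *width* of $H$ is the least $V$ for which the edges of $H$ can be ordered so that every initial segment $Y$ has $|\partial_HY|\le V$. This is the linear width of graph theory, and it cannot increase on passing to a subset.

A physical path may flip the same spin many times. The monotonicity theorem of Bienstock and Seymour [11] allows for this.

**Lemma 1** [11]. *Let $\emptyset=Y_0,Y_1,\dots,Y_k=H$ be subsets of $H$, not necessarily nested, with $|Y_i\setminus Y_{i-1}|\le1$ and $|\partial_HY_i|\le V$ for all $i$. Then $H$ has width at most $V$.*

At each vertex touched by $H$, consider the space of local codewords contained in $H_v$. Let $n_0(H)$ count the touched vertices where this space has dimension zero, and let $n_2(H)$ count those where its dimension is at least two. Note that $n_0(F)\le E(F)$.

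**Lemma 2.** *Let $V,w$ be integers with $1\le V\le\min(w,U)$, and let $a,g\ge0$. The expected number of edge sets $H$ with $|H|=w$, width at most $V$, $n_0(H)\le a$ and $n_0(H)-n_2(H)\le g$ is at most*
$$e^{15w}\,(V/U)^{w/3-a}\,d^{\,g}.\tag{3}$$

Fix
$$W=\lfloor e^{-48}U\rfloor,\qquad E_0=\lfloor W/200\rfloor,$$
and call an edge set *thin* if its width is at most $W$. Summing Eq. (3) gives the following.

**Lemma 3.** *For every $d=2^r-1\ge7$, w.h.p.:*

*(a) No nonempty ground state is thin. In particular, $w_{\min}>W$.*

*(b) No thin $H$ with $|H|\ge W$ has $n_0(H)\le\min\{2E_0,n_2(H)\}$.*

*(c) There are at most $(e^{250}d)^{E_0}$ thin configurations of energy at most $E_0$, and each has at most $U\log d$ edges.*

*(d) $E_*(W)>W/(100\log d)$.*

Parts (a) and (d) give the lower bound on $E_{\rm shell}$.

*Microcanonical ensemble.—* Assume the conclusions of Lemma 3. Let $\Omega$ be the set of configurations reachable from $\emptyset$ by single flips at energy at most $E_0$. We claim that **every configuration in $\Omega$ is thin**.

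Call a vertex a *contact* of $F$ and $F'$ if it is touched by at least two of the sets
$$F\cap F',\qquad F\setminus F',\qquad F'\setminus F.$$
Let $\chi(F,F')$ be the number of contacts. We have $\chi(F,F)=0$, and one flip in either argument changes $\chi$ by at most 2.

Take any path $\emptyset=F_0,F_1,\dots$ in $\Omega$, of any length. For fixed $j$, the sets $F_i\cap F_j$ with $0\le i\le j$ lead from $\emptyset$ to $F_j$, changing by at most one edge per step. Every vertex of $\partial_{F_j}(F_i\cap F_j)$ is a contact of $F_i$ and $F_j$. By Lemma 1,
$$\operatorname{width}(F_j)\le\max_{i\le j}\chi(F_i,F_j).\tag{4}$$

Put $J=\lfloor W/2\rfloor-1$. It suffices to show that no pair on the path has $J$ or more contacts. Suppose otherwise. Let $j$ be the first time at which $\chi(F_i,F_j)\ge J$ for some $i<j$, and put $H=F_i\cup F_j$.

First, $H$ is thin. By the choice of $j$, every pair up to time $j$ has at most $J+1$ contacts. By Eq. (4), both $F_j$ and $F_i\setminus F_j$ have width at most $J+1$. List $F_j$ in an optimal order, followed by $F_i\setminus F_j$ in an optimal order. A boundary vertex of an initial segment either lies on the boundary within the part currently being listed, or is touched by both parts and is then a contact. Hence $H$ has width at most $2(J+1)\le W$.

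Next, all but at most $2E_0$ vertices are satisfied in both $F_i$ and $F_j$. If such a vertex $v$ is touched by $H$, then $H_v$ contains a nonempty local codeword. If $v$ is also a contact, then $(F_i)_v$ and $(F_j)_v$ are distinct nonempty local codewords, and so are linearly independent. For large $N$, therefore,
$$n_0(H)\le2E_0,\qquad n_2(H)\ge J-2E_0\ge0.48W.$$

Finally, a two-dimensional binary code of distance at least three occupies at least five coordinates. Thus $|H|\ge\frac52n_2(H)\ge W$. This contradicts Lemma 3(b) and proves the claim.

By Lemma 3(a), $\Omega$ contains no other ground state, so $E_{\rm path}>E_0$. By Lemma 3(c), $\Omega$ lies within distance $U\log d$ of $\emptyset$. This proves the lower bound on $E_{\rm path}$ and the last assertion of Theorem 1.

For large $d$, there is consequently a window $C/(d\log d)<\varepsilon<c/d$ in which every shell out to distance $U\log^2d$ contains states of energy density below $\varepsilon$. Nevertheless, a dynamics started in $\Omega$ and held at such an energy never reaches the valley of another ground state. Its magnetization per spin never falls below $1-4(\log d)/d^2$.

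*Canonical ensemble.—* The claim and Lemma 3(c) also give $|\Omega|\le(e^{250}d)^{E_0}$. The measure $x^{E(F)}$ is stationary and dominates the point mass at $\emptyset$. It therefore dominates the law of the dynamics started at $\emptyset$ at all times.

A jump from $F\in\Omega$ to $F'\notin\Omega$ has $E(F')>E_0\ge E(F)$. Its probability flux is at most $x^{E(F)}x^{E(F')-E(F)}\le x^{E_0}$. So the probability of leaving $\Omega$ by time $t$ is at most $tM|\Omega|x^{E_0}$.

The translates of $\Omega$ by distinct ground states are distinct connected components of $\{E\le E_0\}$, and hence are disjoint. While the exit probability is below $1/4$, the laws started from any two distinct ground states are at total variation distance greater than $1/2$. Thus
$$\log\tau\ge E_0(\beta-\log d-250)-\log(4M),\tag{5}$$
which gives the lower bound in Theorem 2.

For fixed $\eta>0$, large $d$ and $\beta\ge(1+\eta)\beta_{\rm mem}$, the two bounds on $\log\tau$ agree up to a factor depending only on $\eta$. In this range, $\log\tau$ exceeds both $B_{\rm shell}$ and the cavity barrier in Eq. (2) by a factor of order at least $\log d$.

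The discrepancy also occurs where the saddle has positive entropy. At $\xi=(\log d)^{-1/2}$ that entropy is positive for large $d$, yet Eq. (5) exceeds the cavity barrier by a factor of order $\log\log d$.

*Discussion.—* For long local Hamming codes, the magnetization misses the leading order of both the energy barrier and the logarithm of the memory time. The same is true of the exact shell energies and free energies, so a more accurate calculation at fixed magnetization cannot remove the discrepancy. The upper bounds show that the gain of order $\log d$ in the energy barrier cannot be improved.

Several questions remain. We have not determined the limiting constant in $E_{\rm path}=\Theta(N/d)$. We have not excluded dead ends of $\Omega$ that extend past the magnetization of the saddle. For $d=7$, Theorem 3 bounds the shell barrier itself, and we do not know whether $E_{\rm path}$ exceeds $E_{\rm shell}$ extensively. The simulations of Ref. [5] see no escapes until $\varepsilon\approx0.05$, which leaves room for such a gap. It would also be interesting to apply the contact argument to high-rate Gallager codes and to quantum product codes.

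## End Matter

Here we prove Theorem 3. A defect can sit at either end of an edge, as in the low-temperature expansion of Ref. [5]. One low-energy state therefore produces exponentially many, and the first moment must be large enough to account for all of them. Corrections of this kind are familiar from random satisfiability [12].

For $d=7$ we have $A(y)=1+7y^3+7y^4+y^7$. Put $p=2w/M$ and $p_y=y^2/(1+y^2)$. Section I of the Supplement shows that for $0<p<1$ and every $y>0$,
$$\mathbb EZ(w)\le4\sqrt w\,\exp\Big\{N\Big[\phi(x,y)+\tfrac72D(p\|p_y)\Big]\Big\},\tag{6}$$
where $D$ is the binary relative entropy.

*Distance.—* For $W<w\le7N/34$, take $x=0$ and choose $y$ with $p_y=p$. Then $y\le1/4$, and
$$\phi(0,y)\le2.2y^2-\tfrac72\big(y^2-y^4/2\big)\le-y^2\le-p.$$
The expected number of ground states of weight $w$ is thus at most $4\sqrt w\,e^{-2w/7}$. The sum over $w>W$ tends to zero. Together with Lemma 3(a), this gives $w_{\min}>7N/34$ w.h.p.

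*Energy.—* Put $\varepsilon=0.0147$ and $w_0=\lfloor7N/34\rfloor$. Suppose that $|F|=w_0$ and $E(F)\le\varepsilon N$. At each violated vertex, mark the half-edge whose label equals the syndrome. Say that $k_1$ edges carry one mark and $k_2$ carry two, so $k_1+2k_2\le\varepsilon N$.

Flipping a doubly marked edge erases its marks, and flipping a singly marked edge moves its mark to the other half-edge. After any such flips, each syndrome is still the sum of the marked labels at that vertex. Flip all doubly marked edges and an arbitrary subset of the singly marked ones. This gives $2^{k_1}$ configurations, each of energy at most $k_1$.

For a uniform subset, the change in weight has mean at most $k_2+k_1/2\le\varepsilon N/2$ in absolute value, and variance $k_1/4$. By Chebyshev's inequality, at least half of these configurations have weight in
$$I=\{w:\ |w-w_0|\le\varepsilon N/2+\sqrt N\}.$$
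Take $x=1/220$. Since $\varepsilon\log110<0.06910$, the existence of $F$ implies
$$\sum_{w\in I}Z(w)\ge\tfrac12(2x)^{k_1}\ge\tfrac12e^{-0.06910N}.\tag{7}$$

Now use Eq. (6) with $y=1/4$, so that $p_y=1/17$. We have
$$z=\frac{18625+59500/220}{16384},\qquad\log z<0.14262,\qquad\tfrac72\log\tfrac{17}{16}>0.21218,$$
and hence $\phi<-0.06956$. For $w\in I$ we have $|p-p_y|\le0.0021+o(1)$. For large $N$ this gives
$$\tfrac72D(p\|p_y)\le\frac72\,\frac{(p-p_y)^2}{p_y(1-p_y)}<0.00028 .$$
The left side of Eq. (7) therefore has expectation at most $e^{-0.06928N+o(N)}$. By Markov's inequality, w.h.p. no such $F$ exists. ∎

As a check, dropping the factor $2^{k_1}$ and the window $I$ gives $-\phi/\log220\approx0.0129$, the value in Ref. [5].

---

# Supplemental Information

The remaining proofs are arranged in four sections.

- Section I collects estimates for the random matching.
- Section II proves Lemmas 1–3.
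- Section III constructs low-energy states and proves the upper bounds in Theorem 1.
- Section IV proves the upper bounds in Theorem 2.

Constants in $O(\cdot)$ are absolute, and $N$ is large in terms of $d$.

## I. Preliminaries

### A. Matching probabilities

For even $j$, concavity of the logarithm gives $\log(j-1)!!\ge\frac12\int_0^j\log u\,du$. Thus $(j-1)!!\ge(j/e)^{j/2}$. The probability that $w$ prescribed disjoint pairs of half-edges are all matched is
$$\frac1{(M-1)(M-3)\cdots(M-2w+1)}\le(e/M)^w.\tag{S1}$$
Here we used that the geometric mean of the $w$ largest factors of $(M-1)!!$ is at least that of all $M/2$ factors.

Call a set of half-edges *closed* if it is matched within itself. Closed sets correspond exactly to configurations. In a uniform matching of $R$ points, a given set of even size $j$ is closed with probability
$$q_R(j)=\prod_{i=0}^{j/2-1}\frac{j-1-2i}{R-1-2i}=\binom{R/2}{j/2}\Big/\binom Rj,$$
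and
$$\Big(\frac j{eR}\Big)^{j/2}\le q_R(j)\le\Big(\frac jR\Big)^{j/2}.\tag{S2}$$

### B. First moment on a shell

The polynomial $z(x,y)^N$ counts all sets of half-edges, with weight $y$ per half-edge and $x$ per violated vertex. Hence, for every $y>0$,
$$\mathbb EZ(w)\le q_M(2w)\,y^{-2w}z(x,y)^N.\tag{S3}$$
Let $S(p)$ be the binary entropy at $p=2w/M$. The standard bounds
$$\binom{M/2}{w}\le e^{MS(p)/2},\qquad \binom M{2w}\ge \frac{e^{MS(p)}}{\sqrt{8Mp(1-p)}}$$
give $q_M(2w)\le4\sqrt w\,e^{-MS(p)/2}$. Equation (6) now follows from the identity
$$D(p\|p_y)=-S(p)-2p\log y+\log(1+y^2).$$

## II. Edge sets of small width

### A. Proof of Lemma 1

We recall the argument of Ref. [11] for completeness. Write $\partial=\partial_H$. Checking one vertex at a time gives
$$|\partial(Y\cup Y')|+|\partial(Y\cap Y')|\le|\partial Y|+|\partial Y'|.$$
Among sequences of the given length that satisfy the hypotheses, minimize first $\sum_i|\partial Y_i|$ and then $\sum_i|Y_i|$.

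Fix $1<i<k$. We must have $|\partial(Y_{i-1}\cup Y_i)|\ge|\partial Y_i|$, since otherwise replacing $Y_i$ by the union would improve the sequence. It follows that $|\partial(Y_{i-1}\cap Y_i)|\le|\partial Y_{i-1}|$. Replacing $Y_{i-1}$ by the intersection then preserves the hypotheses, so minimality forces $Y_{i-1}\subseteq Y_i$. This inclusion is automatic for $i=1$ and $i=k$. The sequence is therefore nested and gives the required order. ∎

### B. Proof of Lemma 2

*Counting graphs.* Let $\mathcal G$ be the set of multigraphs with $w$ edges and width at most $V$ on the $N$ labeled vertices. Loops are allowed. Write $n(G)$ for the number of vertices touched by $G$. We first show that
$$\sum_{G\in\mathcal G}(V/N)^{n(G)}\le(864e^2V)^w.\tag{S4}$$

Write $w=\sum_iw_i$ with fixed block sizes $V\le w_i<2V$, and cut an optimal edge order into consecutive blocks of these sizes. The *pool* of a block consists of the boundary of the preceding initial segment, together with the vertices that first appear in the block. It has at most $5V$ vertices. It contains all endpoints of the block's edges, and it contains the next boundary.

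We can therefore specify $G$ by making three choices for each block.

1. Choose the new vertices. With weight $V/N$ per vertex, the choices have total weight at most $(1+V/N)^N\le e^{w_i}$.
2. Choose a multiset of $w_i$ pairs from the pool. There are at most $\binom{27V^2}{w_i}\le(27eV)^{w_i}$ choices.
3. Choose the next boundary as a subset of the pool. There are at most $2^{5V}\le32^{w_i}$ choices.

Multiplying over blocks proves Eq. (S4).

*Counting labels.* Fix $G$ with $n=n(G)$. An edge set $H$ with this underlying multigraph is specified by the labels on its $2w$ edge ends. At a touched vertex $v$ of degree $k_v$, let $\delta_v\in\{0,1,2\}$ be the smaller of 2 and the dimension of the space of linear relations among its labels. There are at most $3^n\le9^w$ choices of $(\delta_v)$.

Given $\delta_v$, there are at most $4^{k_v}$ choices of $\delta_v$ independent relations. These determine $\delta_v$ of the labels from the others. So there are at most $4^{k_v}d^{k_v-\delta_v}$ labelings at $v$. For the sets being counted,
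$$\sum_v\delta_v=n-n_0+n_2\ge n-g.$$
Hence $G$ has at most $144^wd^{2w-n+g}$ relevant labelings. By Eq. (S1), its contribution to the expectation is at most
$$(144e/U)^w\,d^{\,g-n}.$$

A vertex with $\delta_v\ge1$ has degree at least three, so only graphs with $n\le2w/3+a$ contribute. Since $V\le U$, these graphs satisfy
$$d^{-n}=(V/N)^n(U/V)^n\le(V/N)^n(U/V)^{2w/3+a}.$$
Summing with Eq. (S4), and using $144\cdot864\,e^3<e^{15}$, gives Eq. (3). ∎

### C. Proof of Lemma 3

For large $N$ we have $e^{-49}\le W/U\le e^{-48}$. For $w\ge W$, Lemma 2 with $V=W$ bounds the expected count by
$$e^{-w+49a}d^{\,g}.\tag{S5}$$
Every set of $w$ edges has width at most $w$, since each boundary vertex uses at least two edge ends. For $1\le w<W$ we may therefore take $V=w$, which gives the bound
$$(e^{45}w/U)^{w/3}\,(U/w)^a\,d^{\,g}.\tag{S6}$$
The first factor in Eq. (S6) is at most $e^{-w}$, and it tends to zero for each fixed $w$. Each part now follows from Markov's inequality.

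(a) Take $a=g=0$. The sum of Eq. (S5) over $w\ge W$ tends to zero. The sum of Eq. (S6) over $w<W$ tends to zero by dominated convergence. Every set of at most $W$ edges is thin, so $w_{\min}>W$.

(b) Take $a=2E_0$ and $g=0$. The sum of Eq. (S5) is at most $2e^{-W+98E_0}\le2e^{-W/2}$.

(c) For $w\ge W$, take $a=g=E_0$. The expected number with $w\ge W+E_0\log d$ is at most $2e^{-W+49E_0}$, and $W+E_0\log d\le U\log d$. This proves the bound on sizes.

For $w<W$, take $a=g=\min(E_0,2w)$. Then
$$(U/w)^a\le e^{49E_0}(W/w)^{2w}\le e^{49E_0+W}.$$
The expected total over all $w\ge0$ is thus at most $2e^{W+49E_0}d^{E_0}=O(e^{249E_0}d^{E_0})$. This proves the bound on the number.

(d) Take $w=W$ and $a=g=W/(100\log d)$ in Eq. (S5). The result is at most $e^{-W/2}$. ∎

## III. Low-energy states on the shells

Throughout this section $d$ is sufficiently large. We combine a second moment bound with concentration, a method due to Frieze [13].

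### A. Patterns

Put $K=250$ and $L=\lceil U/\log^2d\rceil$. Let $n$ be even, and write $\nu=n/U$ and $h=3n$. We use two sets of parameters:

- **Case I:** $\ell=\lceil30K^4U/\log d\rceil$ and $\ell\le n\le U\log^2d$.
- **Case II:** $\ell=0$ and $K^2\le\nu\le K^2+1$.

In both cases, $1/\log d\le\nu\le\log^2d$.

Three distinct labels either sum to zero, in which case we call them a *line*, or are linearly independent. A *pattern* $P$ consists of three half-edges at each of $n$ vertices, such that the labels form a line at exactly $n-\ell$ of these vertices. Let $\mathcal P$ be the set of patterns. A closed pattern is a configuration with $3n/2$ edges and energy $\ell$.

Call $P$ *good* if it is closed and, in its cubic multigraph, at least $\min(a,n-a)/10$ edges leave every set of $a$ vertices. Conditional on being closed, $P$ carries a uniform cubic matching. This is simple with probability tending to $e^{-2}$ [10]. A uniform simple cubic graph has edge isoperimetric number greater than $1/10$ w.h.p. [14]. Hence the number $X$ of good patterns satisfies
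$$\mathbb EX\ge|\mathcal P|\,q_M(h)/10.\tag{S7}$$

### B. Second moment

**Lemma 4.** *In both cases, $\Pr(X\ge\mathbb EX/2)\ge e^{-U/d}$.*

*Proof.* Consider two patterns with intersection $Q=P\cap P'$. Suppose $Q$ has $j$ half-edges and touches $k=a+b$ vertices, where $a$ counts the vertices at which $Q$ is a whole line. Then
$$3a+b\le j\le3k.\tag{S8}$$

If both patterns are good, then $Q$ is closed. The edges of $P$ leaving those $a$ vertices must therefore end at the other $b$ vertices. Since $n-a\ge\ell$, goodness gives
$$b\ge\min(a,\ell)/30.\tag{S9}$$
Only intersections with even $j$ that satisfy Eq. (S9) contribute to $\mathbb EX^2$.

Both patterns are closed with probability $q_M(h)q_h(j)q_{M-h}(h-j)$. We also have $q_M(h)q_h(j)=q_M(j)q_{M-j}(h-j)$, since each side is the probability that $P$ and $Q$ are both closed. Thus
$$\frac{\Pr(P,P'\text{ closed})}{q_M(h)^2}=\frac{q_h(j)^2}{q_M(j)}\,\frac{q_{M-h}(h-j)}{q_{M-j}(h-j)}\le\Big(\frac{ejM}{h^2}\Big)^{j/2}\Big(1-\frac{2h}M\Big)^{-h/2}.$$
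Put $\zeta=k/(n\nu)$. Using $h^2/M=9n\nu/d^2$, $j\le3k$ and $h\le M/4$, this ratio is at most
$$(\zeta d^2)^{j/2}e^{18n\nu/d^2}.\tag{S10}$$

Now fix $P$ and choose $P'$ uniformly. It uses $k$ prescribed vertices with probability at most $(\nu/d)^k$. Condition on its vertices and on which of them carry lines. Its triples are then independent and uniform within their types.

There are $d(d-1)/6$ lines and $d(d-1)(d-3)/6$ linearly independent triples. The group $GL_r(\mathbb F_2)$ preserves both types and acts transitively on ordered pairs of distinct labels. So at one vertex, the probabilities of containing a given label, pair, line or linearly independent triple are at most
$$3/d,\qquad 7/d^2,\qquad 7/d^2,\qquad 13/d^3,$$
respectively. It follows that $\Pr(P'\supseteq Q)\le(13\nu/d)^kd^{\,a-j}$.

At most $(7en/k)^k$ subsets of $P$ touch exactly $k\ge1$ vertices, and $91e<K$. Combining these bounds with Eqs. (S7) and (S10) gives
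$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le100\,e^{18n\nu/d^2}\Big(1+\sum_{a,b,j}T\Big),\qquad T=K^k\zeta^{\,j/2-k}d^{-b}.\tag{S11}$$
The sum has $O(N^3)$ terms, each with $1\le k\le n$ and subject to Eqs. (S8) and (S9). By Eq. (S8), the exponent $j/2-k$ lies between $(a-b)/2$ and $k/2$.

*Small overlaps, $\zeta\le K^{-2}$.* Here
$$T\le(K\sqrt\zeta)^a\Big(\frac K{d\sqrt\zeta}\Big)^b\le\max\Big\{1,\Big(\frac{K^2n\nu}{d^2k}\Big)^{k/2}\Big\}\le e^{K^2n\nu/d^2}.$$

*Large overlaps, $\zeta>K^{-2}$.* Since $\zeta\le1/\nu$, this requires $\nu<K^2$, so we are in Case I. We have
$$\zeta^{j/2-k}\le\max(K,\nu^{-1/2})^k\le(K^2/\sqrt\nu)^k,$$
and hence $T\le(K^3/\sqrt\nu)^kd^{-b}$.

If $b\ge a/30$, then $b\ge k/31$, and for large $d$
$$T\le\big(K^3\sqrt{\log d}\;d^{-1/31}\big)^k\le1.$$
Otherwise Eq. (S9) gives $b\ge\ell/30$. Using $\log u\le u$, we obtain
$$\log T\le n\log(K^3/\sqrt\nu)-K^4U\le(K^3\sqrt\nu-K^4)U\le0.$$

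Since $n\nu\le U\log^4d$, the right side of Eq. (S11) is at most $O(N^3)\exp[O(U\log^4d/d^2)]$. This is below $e^{U/d}/4$ for large $d$ and $N$. The Paley–Zygmund inequality completes the proof. ∎

### C. Concentration

Let $\operatorname{out}(P)$ be the set of half-edges of $P$ that are matched outside $P$. Call $P$ *nearly closed* if $|\operatorname{out}(P)|\le2L$.

**Lemma 5.** *W.h.p., simultaneously for all allowed $n$ in both cases, at least $\mathbb EX/4$ patterns are nearly closed.*

*Proof.* Generate the matching from a uniform bijection $\sigma$ of the half-edges onto $\{1,\dots,M\}$, by pairing positions $2i-1$ and $2i$.

We use Talagrand's inequality for permutations [15] in the following form. Let $\mathcal A,\mathcal B$ be events. Suppose that for each $\sigma\in\mathcal B$ there is a nonzero vector $\alpha\ge0$ such that
$$\sum_{i:\,\sigma_i\ne\sigma'_i}\alpha_i\ge u\|\alpha\|_2\qquad\text{for all }\sigma'\in\mathcal A.$$
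Then $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-u^2/16}$.

Fix $n$ and $\ell$. Let $\mathcal B=\{X\ge\mathbb EX/2\}$, and let $\mathcal A$ be the event that fewer than $\mathbb EX/4$ patterns are nearly closed. For $\sigma\in\mathcal B$, let $\alpha_i$ be the fraction of its good patterns that contain half-edge $i$. Then $\|\alpha\|_2^2\le\sum_i\alpha_i=h$.

Take $\sigma'\in\mathcal A$, and let $\Delta$ be the set of half-edges on which it differs from $\sigma$. A pattern closed under $\sigma$ has $|\operatorname{out}(P)|\le2|P\cap\Delta|$ under $\sigma'$. At least half of the good patterns of $\sigma$ fail to be nearly closed under $\sigma'$, and each of these has $|P\cap\Delta|>L$. Hence $\sum_{i\in\Delta}\alpha_i\ge L/2$.

We may thus take $u=L/(2\sqrt h)$. By Lemma 4,
$$\Pr(\mathcal A)\le\exp\Big(\frac Ud-\frac{L^2}{64h}\Big)\le\exp\Big(\frac Ud-\frac U{192\log^6d}\Big).$$
For large $d$ this is exponentially small in $N$. A union bound over $n$ finishes the proof. ∎

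### D. Upper bounds in Theorem 1

*Shell energies.* Use Case I. For $w<2\ell$, we have $E_*(w)\le2w<4\ell$.

For $2\ell\le w\le U\log^2d$, let $n$ be the largest even integer not exceeding $2w/3$. Since $\mathbb EX>0$, Lemma 5 supplies a nearly closed pattern $P$. The set $P\setminus\operatorname{out}(P)$ is closed. It has between $w-L-3$ and $w$ edges, and energy at most $\ell+2L$. Add arbitrary edges to reach weight $w$, at a cost of at most 2 each. This gives
$$E_*(w)\le\ell+4L+6=O(U/\log d).$$

*A nearby ground state.* Use Case II. By Eqs. (S2) and (S7),
$$\mathbb EX\ge\frac1{10}\Big(\frac d\nu\Big)^n\Big(\frac{d^2}7\Big)^n\Big(\frac\nu{d^2}\Big)^{3n/2}=\frac1{10}\Big(\frac{\sqrt\nu}7\Big)^n\ge4e^U.$$
So at least $e^U$ patterns are nearly closed. The number of possible sets $\operatorname{out}(P)$ for these patterns is at most
$$\Big(\frac{eM}{2L}\Big)^{2L}=e^{O(U/\log d)}<e^U.$$

Two distinct patterns $P,P'$ therefore have $\operatorname{out}(P)=\operatorname{out}(P')$. Their symmetric difference equals that of the closed sets $P\setminus\operatorname{out}(P)$ and $P'\setminus\operatorname{out}(P')$, so it is closed. It has zero syndrome everywhere, because both patterns consist of lines. It is thus a nonempty ground state, and
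$$w_{\min}\le3n\le3(K^2+1)U.\tag{S12}$$

Flipping its edges in any order gives $E_{\rm path}=O(U)$. Equation (S12) also gives $w_{\min}\le U\log^2d$ for large $d$, so $E_{\rm shell}=O(U/\log d)$. This completes the proof of Theorem 1. ∎

## IV. Upper bounds at nonzero temperature

### A. Free energy along the magnetization

Any $k-1$ labels extend to at most one local codeword of weight $k$. There are consequently at most $d^{k-1}/k!$ such codewords for $k\ge1$. For $x\le1/d$, this gives
$$z(x,1/d)\le1+(e-1)(1/d+x)\le1+4/d.$$
Equations (S2) and (S3) then yield $\mathbb EZ(w)\le(2w/U)^we^{4U}$.

By Markov's inequality and a union bound, w.h.p. $Z(w')\le e^{O(U)}$ for all $w'\le3(K^2+1)U$. By Eq. (S12), this covers all $w'\le w_{\min}$. On the other hand, $Z(w)\ge e^{-\beta E_{\rm shell}}$ for $w\le w_{\min}$. Since $\beta\ge\log d$,
$$B_{\rm shell}\le O(U)+\beta E_{\rm shell}=O(\beta U/\log d).$$

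### B. Memory time

We apply the canonical path method [16] within one symmetry sector. Let $\pi$ be the Gibbs measure, and take norms with respect to $\pi$. Write $+$ for symmetric difference. The Dirichlet form of the dynamics is
$$\mathcal E(f)=\frac12\sum_F\sum_{\text{edges }b}\min\{\pi(F),\pi(F+b)\}\,[f(F)-f(F+b)]^2.$$

Let $\Gamma$ be a ground state with $w=w_{\min}$ edges, and let $\Gamma_i$ consist of its first $i$ edges in some order. For every $F$ and $i$, we have $\pi(F)\le e^{2\beta w}\pi(F+\Gamma_i)$.

Call $f$ *odd* if $f(F+\Gamma)=-f(F)$ for all $F$. For odd $f$, the Cauchy–Schwarz inequality gives
$$4\|f\|_2^2\le w\sum_{i=1}^w\sum_F\pi(F)\,[f(F+\Gamma_{i-1})-f(F+\Gamma_i)]^2\le2we^{2\beta w}\mathcal E(f).$$
The semigroup $P_t$ of the dynamics is self-adjoint and commutes with translation by $\Gamma$. It therefore preserves odd functions and contracts them at rate at least $\lambda=2e^{-2\beta w}/w$.

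Apply this to $f=(\mathbf 1_{\{\emptyset\}}-\mathbf 1_{\{\Gamma\}})/\pi(\emptyset)$, which has $\|f\|_2^2=2/\pi(\emptyset)\le2^{M/2+1}$. By reversibility, the total variation distance at time $t$ between the laws started from $\emptyset$ and $\Gamma$ is
$$\tfrac12\|P_tf\|_1\le2^{M/4}e^{-\lambda t}.$$
This is below $1/2$ at $t=M/\lambda$. With Eq. (S12),
$$\log\tau\le2\beta w_{\min}+2\log M=O(\beta U).$$
Together with Eq. (5), this completes the proof of Theorem 2. ∎
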